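# A Short Convergence Proof for Score-Based Graph Generative Models via the Gaussian Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based graph generative models (SGGMs) produce node features and graph structure by undoing a Gaussian noising process. Su and Wu (2025) bounded their Kullback–Leibler (KL) error in three generation paradigms and for two sampling schemes, using reverse-time stochastic differential equations (SDEs), Fokker–Planck equations and Girsanov's theorem. We give a proof from three short lemmas that looks only at the grid times. Each sampling step is Gaussian, so the Gaussian log-Sobolev inequality bounds its error by a difference of two log-gradients, and Bayes' rule gives that difference explicitly. One calculation covers both schemes and all three paradigms. We recover the bounds for feature generation and structure generation. For joint generation, we show that the printed statement holds only vacuously. We remove the hypothesis responsible, and bound the error of the whole graph by the sum of the feature and structure bounds.

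## 1. Introduction

Many generative tasks, such as molecule design, ask for a graph together with attributes on its nodes. **Score-based graph generative models (SGGMs)** add noise to both objects, learn the score of the noisy law, and use it to run a chain from noise back to data (Niu et al., 2020; Jo et al., 2022). Su and Wu (2025) bound the KL error of this chain by an initialization term, a score estimation term and a discretization term.

**Gap in Existing Research.** The sampler takes finitely many steps, but the existing proof studies all the times between them. Following Chen, Lee and Lu (2023), it represents each step by an SDE and differentiates the KL divergence between two conditional laws. This requires regularity of those laws and a limiting argument at the start of each step. Recent information-theoretic proofs for related samplers avoid SDEs, but still differentiate an entropy along the heat flow and integrate the result.

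**Problem Studied and Challenges.** We want to compare one sampling step directly with the exact reverse kernel. That kernel need not be log-concave, and its logarithm contains an unknown normalizing constant. Neither fact matters if we compare gradients of logarithms. The constant disappears, and the inequality that leads from gradients back to KL divergence asks only that the *sampler's* kernel be Gaussian.

**Our Contributions and Results.**

1. **A proof without continuous time.** The whole proof is in Appendices B and C. It uses no reverse SDE, time derivative or time integral. Besides elementary properties of KL divergence, it cites only the Gaussian log-Sobolev inequality. The earlier proof already needs that inequality, in the equivalent form of exponential decay of KL, for its initialization term.
2. **One calculation for all cases.** The schemes differ in three scalar coefficients, and the paradigms differ in which vector is diffused.
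3. **A non-vacuous joint theorem.** We bound the error of the joint law of features and structure. We also show why the two marginal bounds of Su and Wu cannot be kept separate for the actual sampler.

## 2. Related Work

**Graph Generation Methods.** Niu et al. (2020) applied score matching to adjacency matrices. Jo et al. (2022) introduced the system of SDEs for features and structure. We follow the formulation of Su and Wu (2025).

**Convergence Analysis of Score-Based Models.** S. Chen et al. (2023) use Girsanov's theorem and a truncation argument. Chen, Lee and Lu (2023) use a differential inequality for KL. Our vector bound (8) is their bound for Lipschitz scores, written for a general grid. Conforti et al. (2023) obtain a rate linear in the Fisher information on uniform grids. Our contribution is the proof, and we do not claim these rates as new.

**Discrete-Time Analyses.** Splitting the KL divergence over reverse kernels goes back to Sohl-Dickstein et al. (2015). Li et al. (2023) estimate the resulting terms by expansions on typical sets. The closest work to ours is Reeves and Pfister (2025) and the analysis of a reverse Gaussian chain in arXiv:2612.27425. Both compute the one-step error exactly in terms of entropies. They then integrate the I-MMSE relation or de Bruijn's identity and apply monotonicity. The second obtains a difference of Fisher informations, the heat-flow analogue of our $D_k$, and uses Gaussian envelopes on the density to reach time zero. In both, the sampler's noise variance matches that of the comparison process, which fails for the Euler–Maruyama scheme below.

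The Bayes form of the reverse kernel also underlies the samplers of Wainwright (2026) and F. Chen et al. (2026). Wainwright converts score error into kernel error when the reverse kernel is strongly log-concave. Our main proof needs no such condition.

## 3. Preliminaries and Problem Formulation

**Notation.** A graph is a pair $G=(X,A)$ with $X\in\mathbb R^{N\times F}$ and $A\in\mathbb R^{N\times N}$. Matrices are treated as vectors with the Frobenius norm. We write $\mathbb P(\cdot)$ for the law of a random variable and $\Pi$ for the standard Gaussian law. The symbol $\lesssim$ hides an absolute constant.

Fix a grid $0=t_0<\dots<t_M=T$, and put
$$h_k=t_k-t_{k-1},\qquad \Sigma_j=\sum_{k=1}^M h_k^j .$$
Throughout, $T\ge1$ and $h_k\le1$. Su and Wu impose these conditions in their lemmas.

### 3.1 SGGMs via a System of SDEs

**Forward Process.** Each generated component follows its Ornstein–Uhlenbeck equation,
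$$\mathrm dX_t=-\tfrac12X_t\,\mathrm dt+\mathrm dW_X,\qquad \mathrm dA_t=-\tfrac12A_t\,\mathrm dt+\mathrm dW_A,$$
with independent Brownian motions. Let $Z_k\in\mathbb R^d$ collect the generated entries at time $t_k$. Write $p_k$ for its density and $s_k=\nabla\log p_k$ for its score. We use only that $(Z_k)$ is a Markov chain with
$$e^{h_k/2}Z_k=Z_{k-1}+\eta_k,\qquad \eta_k\sim\mathcal N\big(0,(e^{h_k}-1)I\big),\tag{1}$$
where $\eta_k$ is independent of the past. The entries of $Z_0$ may be dependent.

**Assumption 3.1.** The moments $H_X=\mathbb E\|X_0\|^2$ and $H_A=\mathbb E\|A_0\|^2$ are finite. For $0\le k\le M$, the density $p_k$ is positive and continuously differentiable, and $s_k$ is $L$-Lipschitz. When one component is held fixed, the score also has the form $\mathscr F_k(AX)$ with $\mathscr F_k$ $L$-Lipschitz.

This spells out Assumption 3.1 of Su and Wu as their proofs use it. They also require the form $\mathscr F(AX)$ in joint generation, and we do not.

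**Reverse Process.** Read backwards, $(Z_k)$ is again a Markov chain. Its kernel $r_k(\cdot\mid y)$ is the conditional density of $Z_{k-1}$ given $Z_k=y$.

**Sampling Process.** Networks $s_\theta$ and $s_\phi$ estimate the feature part $s_k^X$ and the structure part $s_k^A$ of the score. Let $\hat s_k$ collect their outputs at time $t_k$ for the generated components.

**Assumption 3.2.** For each generated component, the corresponding bound holds:
$$\sum_{k=1}^M h_k\,\mathbb E\|s_k^X(Z_k)-s_\theta(G_{t_k},t_k)\|^2\le T\epsilon_X^2,\qquad
\sum_{k=1}^M h_k\,\mathbb E\|s_k^A(Z_k)-s_\phi(G_{t_k},t_k)\|^2\le T\epsilon_A^2 .$$

The sampler starts from $\hat Z_M\sim\Pi$ and outputs $\hat Z_0$. It draws $\hat Z_{k-1}$ from $q_k(\cdot\mid\hat Z_k)$, where
$$q_k(\cdot\mid y)=\mathcal N\big(ay+b\,\hat s_k(y),\ \tau I\big).\tag{2}$$
With $h=h_k$, the coefficients are as follows. The indicator $\chi$ records the scheme.

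| Scheme | $a$ | $b$ | $\tau$ | $\chi$ |
|---|---|---|---|---|
| Exponential integrator | $e^{h/2}$ | $2(e^{h/2}-1)$ | $e^h-1$ | $0$ |
| Euler–Maruyama | $1+h/2$ | $h$ | $h$ | $1$ |

Some displays in Su and Wu misprint the drift signs and the Euler–Maruyama noise scale. We use the standard forms of Chen, Lee and Lu (2023), whose analysis their appendix follows.

### 3.2 Graph Generation Paradigms

**Joint Generation.** Here $Z=(X,A)$ and $d=NF+N^2$.

**Feature Generation with Fixed Structure.** Here $A=A^*$ is fixed, $Z=X$ and $d=NF$.

**Structure Generation with Fixed Features.** Here $X=X^*$ is fixed, $Z=A$ and $d=N^2$.

## 4. Main Results

We state the bound for each paradigm and then discuss them together. Assumptions 3.1 and 3.2 are in force, and every statement covers both schemes.

### 4.1 Convergence Results

**Theorem 4.1 (Feature Generation).** If $\|A^*\|^2\le\sigma_A^2$, then
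$$\mathrm{KL}\big(\mathbb P(X_0)\,\|\,\mathbb P(\hat X_0)\big)\lesssim (H_X+NF)e^{-T}+T\epsilon_X^2+NFL(\sigma_A^2L\Sigma_2+\Sigma_3)+\chi\,(NF\Sigma_2+H_X\Sigma_3).$$

**Theorem 4.2 (Structure Generation).** If $\|X^*\|^2\le\sigma_X^2$, then
$$\mathrm{KL}\big(\mathbb P(A_0)\,\|\,\mathbb P(\hat A_0)\big)\lesssim (H_A+N^2)e^{-T}+T\epsilon_A^2+N^2L(\sigma_X^2L\Sigma_2+\Sigma_3)+\chi\,(N^2\Sigma_2+H_A\Sigma_3).$$

**Theorem 4.3 (Joint Generation).** Define
$$\begin{aligned}
\mathcal E_X&=(H_X+NF)e^{-T}+T\epsilon_X^2+NF(L^2\Sigma_2+L\Sigma_3)+\chi\,(NF\Sigma_2+H_X\Sigma_3),\\
\mathcal E_A&=(H_A+N^2)e^{-T}+T\epsilon_A^2+N^2(L^2\Sigma_2+L\Sigma_3)+\chi\,(N^2\Sigma_2+H_A\Sigma_3).
\end{aligned}$$
Then
$$\mathrm{KL}\big(\mathbb P(X_0,A_0)\,\|\,\mathbb P(\hat X_0,\hat A_0)\big)\lesssim\mathcal E_X+\mathcal E_A,$$
and the same bound holds for each marginal. On a uniform grid, $L^2$ can be replaced by $L$.

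The proofs are in Appendices B and C, which do not depend on the other appendices.

### 4.2 Discussion and Insights

**Source of Error.** For the exponential integrator, the central estimate is
$$\mathbb E\,\mathrm{KL}\big(r_k(\cdot\mid Z_k)\,\|\,q_k(\cdot\mid Z_k)\big)\le\frac\tau2\,\mathbb E\Big\|s_{k-1}(Z_{k-1})-\frac b\tau\,\hat s_k(Z_k)\Big\|^2 .$$
A step is accurate when the network predicts the true score at the point where the exact reverse step lands. Girsanov's theorem gives a similar expression integrated over the step. Here only the two endpoints appear, so smoothness is needed only at grid times, and time zero needs no separate treatment.

**Relation to the Statements of Su and Wu.** Theorem 4.1 is their Theorem 4.1. Theorem 4.2 is their Theorem 4.2 with one misprint corrected: their last term has $H_X$, whereas their proof has $H_A$.

Their Theorem 4.3 bounds the feature marginal by $\mathcal E_X$ alone and the structure marginal by $\mathcal E_A$ alone. Our statement differs, for the following reasons.

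- No joint density has a Lipschitz score of the form $\mathscr F(AX)$ (Proposition A.1). This proves their statement as printed, but only vacuously.
- Without that hypothesis, the separate bounds fail for *every* admissible data distribution (Proposition A.2). An error in one network reaches the other component through the coupling.
- Each of $\mathcal E_X$ and $\mathcal E_A$ does bound the error on its own when the other component is sampled exactly (Proposition D.1).

Their printed joint Euler–Maruyama bounds also depart from their own proof in two places. The feature bound has $N^2e^{-T}$ where the proof gives $NFe^{-T}$, and we follow the proof. Both bounds have $L\Sigma_2$ where the proof gives $L^2\Sigma_2$. Theorem 4.3 gives this stronger linear dependence on uniform grids, and Proposition A.3 rules it out on general grids.

## 5. Concluding Discussions

The convergence bounds for SGGMs follow from the chain rule, one inequality for Gaussian measures, and the fact that consecutive scores are related by conditional expectation. Dependence between features and structure adds no work once the graph is treated as one vector.

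**Future Works.** It would be useful to find stability conditions on the networks under which one marginal has a better bound than the whole graph. Proposition A.2 shows that conditions on the data alone cannot remove the other network's error.

## Appendix A. Problem Formulation Discussion

This appendix justifies the form of Theorem 4.3. All three statements concern joint generation.

**Proposition A.1.** No positive probability density $p(X,A)$ has an $L$-Lipschitz score of the form $\mathscr F(AX)$.

*Proof.* On the subspace $A=0$, such a score equals the constant $\mathscr F(0)=(g,g')$. Integrating it from $(0,0)$ to $(X,0)$ and then to $(X,A)$ gives
$$\log p(X,A)\ge\log p(0,0)+\langle g,X\rangle+\langle g',A\rangle-\tfrac L2\|A\|^2 .$$
Since $\int e^{\langle g,X\rangle}\,\mathrm dX=\infty$, the function $p$ is not integrable. ∎

**Proposition A.2.** Let $T=M=2$ and $h_1=h_2=1$. For either scheme and any data satisfying Assumption 3.1, suitable networks make $\mathrm{KL}(\mathbb P(X_0)\|\mathbb P(\hat X_0))$ arbitrarily large while $\mathcal E_X$ stays fixed.

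*Proof.* Take $s_\theta=\|AX\|^{1/2}\mathbf 1$ and $s_\phi=\rho I_N$, where $\mathbf 1$ is the all-ones matrix. Both are functions of $AX$. The error $\epsilon_X$ is finite by the moment assumption, and $\mathcal E_X$ does not depend on $\rho$.

Run the sampler with the same noise for all $\rho$. Then $\hat X_1$ and $\hat A_1-b\rho I_N$ do not depend on $\rho$, and $\hat X_1\ne0$ almost surely. As $\rho\to\infty$, we get $\|\hat A_1\hat X_1\|\to\infty$ and hence $\|\hat X_0\|\to\infty$ almost surely. For the unit ball $K$, data processing gives
$$\mathrm{KL}\big(\mathbb P(X_0)\,\|\,\mathbb P(\hat X_0)\big)\ge\Pr(X_0\in K)\log\frac1{\Pr(\hat X_0\in K)}-\log2\longrightarrow\infty .\qquad∎$$

**Proposition A.3.** On general grids, $L^2$ cannot be replaced by $L$ in Theorem 4.3.

*Proof.* Take $p_0=\mathcal N(0,I/L)$ with $L\ge1$, exact scores and $T=1$. All scores are $L$-Lipschitz. Let $h_1=L^{-1/2}$, and let every other step be at most $1/L$. Then $L\Sigma_3\le L\Sigma_2\le2$, so the proposed bound is $O(d)$.

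The last sampling step adds Gaussian noise of variance at least $h_1$, so the output density is at most $(2\pi h_1)^{-d/2}$. The entropy of $p_0$ is $\frac d2\log(2\pi e/L)$. Hence the KL error is at least $\frac d2\log(\sqrt L/e)$, which is unbounded in $L$. ∎

## Appendix B. Useful Lemmas

Let $H=\mathbb E\|Z_0\|^2<\infty$, and suppose that every $s_k$ is $\Lambda$-Lipschitz. Iterating (1) gives
$$Z_k\mid Z_0\sim\mathcal N\big(e^{-t_k/2}Z_0,\ (1-e^{-t_k})I\big),\qquad\text{so}\qquad \mathbb E\|Z_k\|^2\le H+d .$$

We use convexity, data processing and the chain rule for KL divergence, together with the following classical inequality.

**Gaussian log-Sobolev inequality** (Stam, 1959; Gross, 1975). For every positive $C^1$ probability density $r$ on $\mathbb R^d$, every $m\in\mathbb R^d$ and every $\tau>0$,
$$\mathrm{KL}\big(r\,\|\,\mathcal N(m,\tau I)\big)\le\frac\tau2\int\Big\|\nabla\log r(u)+\frac{u-m}\tau\Big\|^2r(u)\,\mathrm du .\tag{3}$$

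The first two lemmas are known, and we include their proofs. The convexity argument appears in Benton et al. (2024). In Lemma B.2, part (a) is standard (see Vempala and Wibisono, 2019), part (b) is the identity of Stam (1959) and Blachman (1965), and the comparison in part (c) comes from Chen, Lee and Lu (2023).

**Lemma B.1.** $\mathrm{KL}(p_M\|\Pi)\le(H+d)e^{-T}$.

*Proof.* Put $x=e^{-T}\le\frac12$. By convexity,
$$\mathrm{KL}(p_M\|\Pi)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\sqrt x\,Z_0,(1-x)I)\,\|\,\Pi\big)=\frac{xH}2+\frac d2\big(-x-\log(1-x)\big)\le\frac{xH+dx^2}2 .\qquad∎$$

Now fix a step $k\ge1$, and abbreviate
$$h=h_k,\quad c=e^{h/2},\quad v=e^h-1,\qquad U=Z_{k-1},\quad V=Z_k,\qquad S=s_{k-1}(U),\quad S'=s_k(V).$$
Equation (1) reads $cV=U+\eta$ with $\eta\sim\mathcal N(0,vI)$, and $h\le v\le h+h^2$. If $\varphi$ is the density of $\eta$, Bayes' rule gives
$$p_k(y)=c^d\,(p_{k-1}*\varphi)(cy),\qquad r_k(u\mid y)=\frac{p_{k-1}(u)\,\varphi(cy-u)}{(p_{k-1}*\varphi)(cy)} .\tag{4}$$

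**Lemma B.2.** Let $J_j=\mathbb E\|s_j(Z_j)\|^2$ and $D_k=\mathbb E\|S-S'/c\|^2$. Then:

(a) $J_j\le d\Lambda$ for $0\le j\le M$;

(b) $\mathbb E[S\mid V]=S'/c$;

(c) $D_k=J_{k-1}-e^{-h}J_k$ and $D_k\le2d\Lambda^2h$.

*Proof.* (a) Let $f=\partial_i\log p_j$. It is $\Lambda$-Lipschitz and $p_j$ has a finite second moment, so both $p_jf$ and $\partial_i(p_jf)=p_j(f^2+\partial_if)$ are integrable. The latter therefore integrates to zero. Thus $\mathbb Ef(Z_j)^2=-\mathbb E\,\partial_if(Z_j)\le\Lambda$. Sum over $i$.

(b) By (a), $\nabla p_{k-1}=s_{k-1}p_{k-1}$ is integrable. Differentiating the convolution in (4) gives
$$s_k(y)=c\,\frac{(\nabla p_{k-1}*\varphi)(cy)}{(p_{k-1}*\varphi)(cy)}=c\int s_{k-1}(u)\,r_k(u\mid y)\,\mathrm du .$$

(c) By (b), $S'/c$ is the orthogonal projection of $S$ onto the square-integrable functions of $V$. The equality is Pythagoras' theorem. Since $s_{k-1}(cV)$ is another such function,
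$$D_k\le\mathbb E\|s_{k-1}(U)-s_{k-1}(cV)\|^2\le\Lambda^2\,\mathbb E\|\eta\|^2=d\Lambda^2v\le2d\Lambda^2h .\qquad∎$$

The next lemma replaces the continuous-time analysis.

**Lemma B.3.** Let $\hat S=\hat s_k(V)$ and $e_k=\mathbb E\|S'-\hat S\|^2$. Then
$$\ell_k:=\mathbb E\,\mathrm{KL}\big(r_k(\cdot\mid V)\,\|\,q_k(\cdot\mid V)\big)\lesssim hD_k+he_k+d\Lambda h^3+\chi\,(dh^2+Hh^3).$$

*Proof.* By (4), the gradient of $\log r_k(\cdot\mid V)$ at $U$ is $S+\eta/v$. Apply (3) to $r_k(\cdot\mid V)$ and the Gaussian (2), average over $V$, and substitute $U=cV-\eta$:
$$\ell_k\le\frac\tau2\,\mathbb E\Big\|S+\frac\eta v+\frac{U-aV-b\hat S}\tau\Big\|^2=\frac\tau2\,\mathbb E\|S-\beta\hat S+R\|^2,\tag{5}$$
where
$$\beta=\frac b\tau,\qquad R=\Big(\frac1v-\frac1\tau\Big)\eta+\frac{c-a}\tau\,V .$$

For the exponential integrator, $\beta=2/(c+1)$ and $R=0$. For Euler–Maruyama, $\beta=1$, $|1/v-1/\tau|\le1$ and $0\le(c-a)/\tau\le h/4$. So in both cases
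$$\mathbb E\|R\|^2\lesssim\chi\,\big(\mathbb E\|\eta\|^2+h^2\,\mathbb E\|V\|^2\big)\lesssim\chi\,(dh+Hh^2).\tag{6}$$

In both cases we also have $1-h/2\le1/c\le\beta\le1$. The decomposition
$$S-\beta\hat S=(S-S'/c)+(1/c-\beta)S'+\beta(S'-\hat S)$$
therefore gives
$$\mathbb E\|S-\beta\hat S\|^2\le3\,(D_k+h^2J_k+e_k).\tag{7}$$
Insert (6) and (7) into (5), and use $\tau\le2h$ and $J_k\le d\Lambda$. ∎

## Appendix C. Proof of Main Results

Suppose that $\sum_kh_ke_k\le T\epsilon^2$. Compare the Markov chains $(Z_M,\dots,Z_0)$ and $(\hat Z_M,\dots,\hat Z_0)$. By data processing and the chain rule,
$$\mathrm{KL}\big(\mathbb P(Z_0)\,\|\,\mathbb P(\hat Z_0)\big)\le\mathrm{KL}(p_M\|\Pi)+\sum_{k=1}^M\ell_k .$$
Lemma B.2(c) gives $\sum_kh_kD_k\le2d\Lambda^2\Sigma_2$. Lemmas B.1 and B.3 now yield
$$\mathrm{KL}\big(\mathbb P(Z_0)\,\|\,\mathbb P(\hat Z_0)\big)\lesssim(H+d)e^{-T}+T\epsilon^2+d\,(\Lambda^2\Sigma_2+\Lambda\Sigma_3)+\chi\,(d\Sigma_2+H\Sigma_3).\tag{8}$$
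Each theorem follows by substitution.

### C.1 Proof of Theorem 4.1

Take $(d,H,\epsilon)=(NF,H_X,\epsilon_X)$. Since $\|A^*(X-X')\|\le\sigma_A\|X-X'\|$, Assumption 3.1 allows $\Lambda=L\min\{1,\sigma_A\}$. Use $\Lambda^2\le L^2\sigma_A^2$ and $\Lambda\le L$ in (8). ∎

### C.2 Proof of Theorem 4.2

Take $(d,H,\epsilon)=(N^2,H_A,\epsilon_A)$. Since $\|(A-A')X^*\|\le\sigma_X\|A-A'\|$, we may take $\Lambda=L\min\{1,\sigma_X\}$ in (8). ∎

### C.3 Proof of Theorem 4.3

Take $d=NF+N^2$, $H=H_X+H_A$, $\epsilon^2=\epsilon_X^2+\epsilon_A^2$ and $\Lambda=L$. The right side of (8) equals $\mathcal E_X+\mathcal E_A$. Data processing gives the bound for each marginal.

On a uniform grid with step $h$, the equality in Lemma B.2(c) telescopes:
$$\sum_{k=1}^M hD_k=h(J_0-J_M)+h(1-e^{-h})\sum_{k=1}^MJ_k\le dL\,(h+\Sigma_2)\le2dL\Sigma_2,$$
because $\Sigma_2=Th\ge h$. Using this bound on $\sum_kh_kD_k$ replaces $L^2$ by $L$. ∎

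## Appendix D. Additional Results

Here we show what the separate bounds $\mathcal E_X$ and $\mathcal E_A$ measure. Consider an idealized joint sampler with *exact structure*. It draws $\hat X_M\sim\Pi$, and then $\hat A_M$ from the conditional law of $A_T$ given $X_T=\hat X_M$. At each step it updates the features by (2). Independently, it draws the structure from the $A$-marginal of $r_k(\cdot\mid\hat Z_k)$.

**Proposition D.1.** This sampler satisfies
$$\mathrm{KL}\big(\mathbb P(X_0,A_0)\,\|\,\mathbb P(\hat X_0,\hat A_0)\big)\lesssim\mathcal E_X .$$
The sampler with exact features satisfies the same bound with $\mathcal E_A$. On a uniform grid, $L^2$ can be replaced by $L$.

*Proof.* By the chain rule, the initial term is $\mathrm{KL}(\mathbb P(X_T)\|\Pi)$, which Lemma B.1 bounds by $(H_X+NF)e^{-T}$. The $k$-th term compares the law of $X_{t_{k-1}}$ given $(A_{t_{k-1}},Z_k)$ with the feature part of (2). The log-gradient of this conditional law is the feature part of $S+\eta/v$, so (5) holds with every vector restricted to its feature coordinates.

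Estimates (6) and (7), parts (a) and (b) of Lemma B.2, and the telescoping in Appendix C.3 all hold coordinate by coordinate. This proves the uniform case.

For a general grid, it remains to show that $\mathbb E\operatorname{Var}(S_i\mid V)\le2L^2v$ for each coordinate $i$. If $Lv\ge\frac12$, this follows from $\mathbb ES_i^2\le L$. Otherwise, (4) shows that $-\log r_k(\cdot\mid y)$ is $\kappa$-strongly convex with $\kappa=1/v-L\ge1/(2v)$. Under such a density, every $L$-Lipschitz real function has variance at most $L^2/\kappa$ (Brascamp and Lieb, 1976). This gives the claim.

Exchanging $X$ and $A$ proves the second statement. ∎
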